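\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Y}{\mathbf Y}\newcommand{\Z}{\mathbf Z}\newcommand{\W}{\mathbf W}
\newcommand{\A}{\mathbf A}\newcommand{\V}{\mathbf V}\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}
\title{Spatial disaggregation of time series: the sharp estimation threshold and an efficient limit theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Regional series are often reconstructed from a national total and regional indicators. For a spatial autoregressive model with fixed dimensions and Gaussian errors, Tobar et al.\ (2025) state identifiability and asymptotic normality. We correct their theorem and extend it up to the boundary where estimation becomes impossible. The number of regions $n$ is arbitrary, the number of covariates is $o(T)$ for $T$ periods, the errors may be non-Gaussian, the signal may be weak, and the spatial coefficient $\rho$ may tend to one. Under a design condition, which we verify for random covariates, one explicit index governs the problem. If it diverges, our estimator of $\rho$ is asymptotically normal and attains the exact local minimax bound of the Gaussian model. If it stays bounded, no estimator of $\log(1-\rho)$ is uniformly consistent. We also characterize identifiability and derive the limit laws of the regression coefficients and the disaggregated series. On a large square grid, estimation is possible exactly when $T\gg\sqrt{n/(1-\rho)}$.
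\end{abstract}
\end{frontmatter}

\section{Introduction}

Regional economies move together, and spatial autoregressive (SAR) models are a standard description of this dependence. Their likelihood theory is well developed when every regional outcome is observed (Lee, 2004). Even then, an identified spatial coefficient can be poorly estimable (Hayes and Levin, 2024; Wang and Jadbabaie, 2025).

Disaggregation is harder, because the outcome is recorded only as a total. Chow and Lin (1971) distribute totals over time by regression on indicators, and Polasek, Llano and Sellner (2010) adapt their method to a spatial cross-section. The closest work to ours is Tobar et al.\ (2025), who recover a regional panel from a series of national totals. Their Theorem~1 asserts global identifiability, asymptotic normality of the regression coefficients, and a normal law for the disaggregated series. It assumes Gaussian errors, fixed dimensions and fixed parameters, and they leave $\rho$ near one for future work.

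This article improves each part of that theorem. First, we give a necessary and sufficient condition for identifiability. The earlier rank condition turns out to be insufficient. Second, we prove a limit theory with growing dimensions, non-Gaussian errors, weak signal and $\rho\to1$. Our variances contain terms that are missing from the earlier formulas even in fixed dimension. Third, we show that neither our condition for consistency nor our variance for $\hat\rho$ can be improved by any estimator. Finally, we compute the threshold for the grids on which Tobar et al.\ run their simulations.

Several ideas come from the literature on many instruments. Our variance has the form found by Bekker (1994), and our threshold is an analogue of those of Chao and Swanson (2005) and Mikusheva and Sun (2022). The lower bound averages over the nuisance coefficients, as in Chamberlain (2007) and Chioda and Jansson (2009), using the prior of Zellner (1986). The additional difficulty here is that the regressors depend on $\rho$ through the resolvent of a matrix of arbitrary size. We control this dependence up to $\rho=1$ by the dilation method that Jones, Ostrovskii and Rosenblatt (1996) use for ergodic averages.

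\section{Spatial autoregressive model}
\subsection{Definition of the model}

Let $\Y_t\in\mathbb R^n$ be the regional outcomes, $\Z_t$ a known nonrandom $n\times k$ matrix, and $\W$ a known nonnegative matrix with $\W\one=\one$. The model is
\begin{equation}\label{model}
\Y_t=\rho\W\Y_t+\Z_t\beta+\mathbf u_t,\qquad \mathbf u_t=\sum_{j\ge0}\phi^j\epsilon_{t-j},\qquad t=1,\dots,T,
\end{equation}
where $\epsilon_t$ is white noise with covariance $\sigma^2\I_n$. The parameter is $\theta=(\beta,\rho,\phi,\sigma^2)$, with $|\rho|,|\phi|<1$ and $\sigma>0$. Stack the periods into $\Y$ and $\Z$, and put
\[
\mathbf C=\I_T\otimes\one^\top,\quad \A_r=\I_T\otimes(\I_n-r\W),\quad \A=\A_\rho,\quad \Z_a(r)=\mathbf C\A_r^{-1}\Z .
\]
Only $\Y_a=\mathbf C\Y$ is observed. It has mean $\Z_a(\rho)\beta$ and covariance $\Sigma_a=\sigma^2m_\rho\Sigma_\phi$, where
\[
m_r=\|(\I-r\W^\top)^{-1}\one\|^2,\qquad (\Sigma_\varphi)_{tt'}=\varphi^{|t-t'|}/(1-\varphi^2).
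\]
The inverse of $\Sigma_\varphi$ is $\Omega_\varphi=\I-2\varphi D+\varphi^2E$, where $D_{tt'}=1/2$ if $|t-t'|=1$ and $0$ otherwise, and $E=\operatorname{diag}(0,1,\dots,1,0)$. With $\mathbf B=\operatorname{Var}(\Y)$, the best linear predictor for known $\theta$ is
\begin{equation}\label{oracle}
\Y^*=\A^{-1}\Z\beta+\mathbf B\mathbf C^\top\Sigma_a^{-1}\{\Y_a-\Z_a(\rho)\beta\}.
\end{equation}

In the analysis we index a candidate value $r$ by $s=\log\{(1-\rho)/(1-r)\}$, so that the truth is $s=0$. Dots denote derivatives in $s$, and $\|\cdot\|$ is the Euclidean or spectral norm. Define
\begin{gather*}
R_s=(1-r)(\I-r\W^\top)^{-1},\qquad p_s=R_s\one/\sqrt n,\qquad d(s,s')=\|p_s-p_{s'}\|,\\
X_s=(\I_T\otimes p_s^\top)\Z=(1-r)\Z_a(r)/\sqrt n .
\end{gather*}
Let $\boldsymbol\delta=\W^\top\one-\one$. Subtracting two resolvents gives
\begin{equation}\label{secant}
p_s-p_{s'}=(r-r')(\I-r\W^\top)^{-1}(\I-r'\W^\top)^{-1}\boldsymbol\delta/\sqrt n .
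\end{equation}
The sensitivity of the aggregation weights to the spatial coefficient is therefore
\[
\omega=\|\dot p_0\|=(1-\rho)\,\|(\I-\rho\W^\top)^{-2}\boldsymbol\delta\|/\sqrt n .
\]

\subsection{Estimation and Inference}

Limits are taken as $T\to\infty$. All of $n,k,\W,\Z,\theta$ and the error law may depend on $T$, while $K\ge2$ and $\nu>2$ are fixed. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K$ and $\nu$ unless stated otherwise.

\begin{assumption}\label{a1}
The vectors $\epsilon_t$ are independent, and $\|x^\top\epsilon_t\|_{L^{2\nu}}\le K\sigma\|x\|$ for all $x\in\mathbb R^n$.
\end{assumption}

Independent regional innovations with slightly more than four bounded standardized moments satisfy this.

\begin{assumption}\label{a2}
There is a complex matrix $O$ with $\|O\|\|O^{-1}\|\le K$ and $\|O\W O^{-1}\|\le1$.
\end{assumption}

Every fixed stochastic matrix qualifies: its powers are bounded, so a rescaled Jordan form is a contraction. So does every sequence of row-standardized symmetric weights whose original row sums have a bounded ratio, with $O$ the diagonal matrix of the square roots of those sums. No spectral gap is required.

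\begin{assumption}\label{a3}
We have $k=o(T)$ and $\phi\in\mathcal F=[-1+1/K,1-1/K]$. The search interval $\mathcal R=\mathcal R_T\subset[-1+1/K,1)$ is compact, and its image $\mathcal S$ in the coordinate $s$ contains $[-1/K,1/K]$.
\end{assumption}

This places no bound on $n$. Both $\rho$ and the right end of $\mathcal R$ may approach one at any speed.

\begin{assumption}\label{a4}
Each $X_s$, $s\in\mathcal S$, has rank $k$. There is a positive semidefinite $k\times k$ matrix $\Gamma$, with seminorm $|a|=(a^\top\Gamma a)^{1/2}$, such that for all $s,s'\in\mathcal S$ and $a,a'\in\mathbb R^k$:
\begin{itemize}
\item[(a)] $\|(X_s-X_{s'})a\|\le Kd(s,s')|a|$, and $\|\partial_s^jX_sa\|\le K\|\dot p_s\||a|$ for $j=1,2,3$;
\item[(b)] $K\|X_sa+(X_0-X_s)a'\|\ge|a|+d(s,0)|a'|$.
\end{itemize}
If $k$ is bounded, (b) is required only for $a'$ proportional to $\beta$.
\end{assumption}

Typically $\Gamma$ is $T$ times the covariance of the region-specific part of the covariates (Proposition~\ref{design}). To compare with Tobar et al., fix $n,k,\W,\theta,\mathcal R$ with $\beta\ne0$ and $\boldsymbol\delta\ne0$, let $\Z$ have bounded entries, and take $\Gamma=T\I_k$. Then (a) is automatic. By \eqref{resolvent} below, (b) says that the least singular value of
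\[
T^{-1/2}\big(\Z_a(r):\mathbf g(r)\big),\qquad \mathbf g(r)=\mathbf C\A_r^{-1}(\I_T\otimes\W)\A^{-1}\Z\beta,
\]
is bounded below uniformly in $r\in\mathcal R$ and $T$. Their Assumption~4 asks only for full rank at $r=\rho$. Remark~\ref{counter} shows that it has to be strengthened.

\begin{assumption}\label{a5}
Either the innovations are Gaussian, or the leverage of the column space of $(\Z_a(\rho):\mathbf g(\rho))$ tends to zero.
\end{assumption}

The leverage of a subspace is the supremum of $\|x\|_\infty^2/\|x\|^2$ over it, which equals the largest diagonal entry of its projection. In the fixed setting just described it is $O(1/T)$.

We define the signal strength, the effective number of covariates and the \emph{information index} by
\[
\lambda=\frac{|\beta|^2}{\sigma^2},\qquad k_*=\tr\{\Gamma(X_0^\top X_0)^{-1}\}\le K^2k,\qquad \mathcal I=\frac{\lambda^2\omega^2}{\lambda+k_*}.
\]
We take $\lambda\omega>0$, since otherwise $X_s\beta$ is constant and $\rho$ is not identified.

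The estimator is computed as follows.
\begin{itemize}
\item[Step 1.] For $\varphi\in\mathcal F$, minimize over $r\in\mathcal R$ the function
\[
S(r,\varphi)=\min_a\{\Y_a-\Z_a(r)a\}^\top\Omega_\varphi\{\Y_a-\Z_a(r)a\}.
\]
At the minimizer, let $\hat e$ be the residual and $H$ the generalized least squares hat matrix, and set $\hat\Sigma=\hat e\hat e^\top+\{S/(T-k)\}H\Sigma_\varphi$. Let $\Psi(\varphi)$ be the point of $\mathcal F$ nearest to $\tr(D\hat\Sigma)/\tr\hat\Sigma$.
\item[Step 2.] Starting from $0$, apply $\Psi$ a total of $\lceil\log T\rceil$ times to obtain $\hat\phi$. Let $(\hat\rho,\hat\beta)$ be the minimizing $(r,a)$ for $\varphi=\hat\phi$, and put $\hat\sigma^2=S(\hat\rho,\hat\phi)/\{(T-k)m_{\hat\rho}\}$.
\item[Step 3.] Insert $\hat\theta$ in \eqref{oracle} to obtain $\hat\Y$. Then $\mathbf C\hat\Y=\Y_a$.
\end{itemize}
The second term of $\hat\Sigma$ restores the variation removed by fitting $k$ coefficients, in the spirit of restricted likelihood (Patterson and Thompson, 1971).

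Write $\Z_a=\Z_a(\rho)$, $\Z_a'=\mathbf C\A^{-1}(\I_T\otimes\W)\A^{-1}\Z$ and $\mathbf P_1=\mathbf B\mathbf C^\top\Sigma_a^{-1}\mathbf C$. The limit laws involve
\begin{align*}
\V&=(\Z_a^\top\Sigma_a^{-1}\Z_a)^{-1},& \Lambda&=\Z_a'^\top(\Sigma_a^{-1}-\Sigma_a^{-1}\Z_a\V\Z_a^\top\Sigma_a^{-1})\Z_a',\\
J&=\beta^\top\Lambda\beta,& q&=\tr(\Lambda\V),\\
v&=(J+q)/J^2,& \gamma&=\V\Z_a^\top\Sigma_a^{-1}\Z_a'\beta,\\
\mathbf M&=(\I-\mathbf P_1)\A^{-1}\Z,& \mathbf m&=(\I-\mathbf P_1)\A^{-1}(\I_T\otimes\W)\A^{-1}\Z\beta-\mathbf M\gamma .
\end{align*}
We estimate $v$ by $\hat v=J(\hat\theta)\,[2S/\{(T-k)\partial_r^2S\}]^2$, evaluated at $(\hat\rho,\hat\phi)$. We call $\theta$ globally identifiable if no other parameter gives $\Y_a$ the same mean and covariance.

\begin{theorem}\label{main}
\begin{itemize}
\item[i)] Let $T\ge2$. Then $\theta$ is globally identifiable if and only if $\Z_a(\rho)$ has rank $k$ and $\mathbf g(r)\notin\operatorname{col}\Z_a(r)$ for every $r\in(-1,1)\setminus\{\rho\}$. This fails for every $\Z$ if $\beta=0$ or $\boldsymbol\delta=0$. Otherwise it holds for Lebesgue-almost every $\Z$ once $T\ge k+2$.

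\item[ii)] Let Assumptions \ref{a1}--\ref{a5} hold and $\mathcal I\to\infty$. Then $v\asymp(1-\rho)^2/\mathcal I$ and
\[
(\hat\rho-\rho)/\sqrt v\xrightarrow{d}\mathcal N(0,1).
\]
Moreover $\hat v/v\to1$, $\hat\sigma^2/\sigma^2\to1$ and $\hat\phi-\phi\to0$ in probability. If also $k_*=O(\lambda)$, then for every sequence of nonzero $\ell\in\mathbb R^k$,
\begin{equation}\label{joint}
\left(\frac{\hat\rho-\rho}{\sqrt v},\ \frac{\ell^\top\{\hat\beta-\beta+\gamma(\hat\rho-\rho)\}}{(\ell^\top\V\ell)^{1/2}}\right)\xrightarrow{d}\mathcal N_2(0,\I_2).
\end{equation}
In particular, the asymptotic covariance of $\hat\beta$ is $\V+v\gamma\gamma^\top$.

\item[iii)] Under the hypotheses of \eqref{joint}, suppose that $\check\Z=\{\I_T\otimes(\I_n-\one\one^\top/n)\}\Z$ satisfies
\begin{equation}\label{within}
\|\check\Z a\|\le K\sqrt n\,|a|\quad\text{for all }a .
\end{equation}
Then
\begin{equation}\label{loss}
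\frac{(1-\rho)^2}{nT\sigma^2}\|\hat\Y-\Y^*\|^2=O_P\Big(\frac{k+\omega^{-2}}{T}+\frac1{n\mathcal I}\Big).
\end{equation}
Suppose further that $n=o(\lambda\omega^4)$. For $w\in\mathbb R^{nT}$ put
\[
a_w^2=w^\top(\mathbf M\V\mathbf M^\top+v\,\mathbf m\mathbf m^\top)w,\qquad \sigma_w^2=a_w^2+w^\top(\I-\mathbf P_1)\mathbf Bw .
\]
For every sequence of $w$ with $\sigma_w>0$, we have $w^\top(\hat\Y-\Y^*)=a_wN_T+o_P(\sigma_w)$ with $N_T\xrightarrow{d}\mathcal N(0,1)$. For Gaussian innovations, $w^\top(\hat\Y-\Y)/\sigma_w\xrightarrow{d}\mathcal N(0,1)$.
\end{itemize}
If $k^3=o(T^2)$, parts ii) and iii) also hold for the Gaussian maximum likelihood estimator of Tobar et al., with $(\rho,\phi)$ searched over $\mathcal R\times\mathcal F$.
\end{theorem}
\begin{proof}See \ref{appB}.\end{proof}

In the fixed setting $\lambda\asymp\mathcal I\asymp T$, so \eqref{within} and all the growth conditions hold automatically. The covariances of Tobar et al.\ omit $v\gamma\gamma^\top$ and $v\,\mathbf m\mathbf m^\top$, because their proof keeps $\A$ at its true value. The quantity $1/J$ is the classical inverse information for $\rho$, and $q/J^2$ is the additional cost of many covariates.

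\begin{remark}\label{counter}\normalfont
The assumptions of Tobar et al.\ do not imply identifiability. Take $n=3$, $k=1$ and $w_{12}=w_{23}=w_{32}=1$, with all other weights zero. Then
\[
(\I-r\W^\top)^{-1}\one=(1-r^2,\ 1+2r,\ 1+r+r^2)^\top/(1-r^2).
\]
Let $\Z_t=(-1,2,-1)^\top$ for odd $t$ and $(2,1,-2)^\top$ for even $t$. The entries of $\Z_a(r)$ alternate between $3r/(1-r^2)$ and $(1-4r^2)/(1-r^2)$. Their Wronskian $-(3+12r^2)/(1-r^2)^2$ never vanishes. With Gaussian errors, all five assumptions of that paper therefore hold at every $\rho$ and every $\beta\neq0$. Yet $(\beta,\rho,\sigma^2)=(1,\frac12,9)$ and $(-1,-\frac12,61)$ both give $\Y_a\sim\mathcal N((2,0,2,0,\dots)^\top,122\,\Sigma_\phi)$, for every $T$.
\end{remark}

\subsection{Comparison between the Proposed and Arbitrary Estimators}

We now compare $\hat\rho$ with every estimator $\tilde\rho$ based on $\Y_a$. Let $\Phi$ be the standard normal distribution function.

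\begin{theorem}\label{lower}
Let the innovations be Gaussian, and let Assumptions \ref{a2}--\ref{a4} hold at $\theta$.
\begin{itemize}
\item[i)] If $\mathcal I\le I_0$, there is $c_0=c_0(K,I_0)>0$ such that every $\tilde\rho$ satisfies
\[
\sup_{\theta'}P_{\theta'}\{|\tilde\rho-\rho'|\ge c_0(1-\rho)\}\ge1/3 .
\]
The supremum is over $\theta'$ with $|s(\rho')|\le1/(2K)$ and $\lambda/C\le\lambda(\theta')\le C\lambda$.
\item[ii)] If $\mathcal I\to\infty$, then for all $x,\varepsilon>0$ every $\tilde\rho$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{\theta'}P_{\theta'}\{|\tilde\rho-\rho'|\ge x\sqrt v\}\ge2\Phi(-x).
\]
The supremum is over $\theta'$ for which $(1-\rho')/(1-\rho)$, $J(\theta')/J$ and $v(\theta')/v$ all lie in $[1-\varepsilon,1+\varepsilon]$.
\end{itemize}
Both statements hold even if $\Sigma_a$ is known.
\end{theorem}
\begin{proof}See \ref{appC}.\end{proof}

Thus $\mathcal I\to\infty$ is necessary and sufficient, in the minimax sense, for estimating $1-\rho$ with vanishing relative error. Above that threshold $\hat\rho$ attains the exact bound $2\Phi(-x)$. In particular, the term $q/J^2$ cannot be removed.

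\section{Application: square grids}
\subsection{Synthetic covariates}

The design conditions hold for random regional covariates added to an arbitrary common component, such as an intercept or a national trend.

\begin{proposition}\label{design}
Let row $i$ of $\Z_t$ be $(f_t+\Gamma_0^{1/2}\eta_{it})^\top$, where $f_t$ is nonrandom. Suppose that all entries of the $\eta_{it}$ are independent of each other and of the errors, with mean zero, variance one and sub-Gaussian norm at most $K$. Let $F$ have rows $f_t^\top$, with $F^\top F+\Gamma_0$ nonsingular. Let Assumptions \ref{a2} and \ref{a3} hold, with $\boldsymbol\delta\ne0$ and $\log(2+\operatorname{length}\mathcal S)=o(T)$.

Then, almost surely for all large $T$, Assumption~\ref{a4} and \eqref{within} hold with $\Gamma=T\Gamma_0$ and a larger constant, simultaneously for all $\rho\in\mathcal R$ and all $\beta$. Assumption~\ref{a5} holds if the leverage of $\operatorname{col}F$ tends to zero.
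\end{proposition}
\begin{proof}See \ref{appD}.\end{proof}

For such designs, the alternatives in Theorem~\ref{lower} themselves satisfy Assumptions \ref{a1}--\ref{a5}.

\subsection{Results for the grid}

Tobar et al.\ simulate on a $\sqrt n\times\sqrt n$ grid in which cells sharing a side or a corner are neighbours. Their covariates are an intercept and one independent uniform variable on $[0,1]$, with slope $\beta_1$. We row-standardize the weights, as their theory requires.

\begin{corollary}\label{grid}
In this design let $\beta_1/\sigma\ne0$ be fixed and $n(1-\rho)\to\infty$. Under Assumptions \ref{a1} and \ref{a3}, with $\mathcal S$ as in Proposition~\ref{design}, the following hold for almost every sequence of covariates.
\begin{itemize}
\item[i)] $\mathcal I\asymp T\sqrt{(1-\rho)/n}$. The threshold of Theorems \ref{main} and \ref{lower} is therefore $T/\sqrt{n/(1-\rho)}\to\infty$.
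\item[ii)] Above this threshold, the asymptotic variance of $\hat\beta_1$ exceeds the slope entry $V_1$ of $\V$ by a factor at least $c\sqrt{n/(1-\rho)}$. For each fixed $z$, the coverage of $\hat\beta_1\pm z\sqrt{V_1}$ tends to zero.
\end{itemize}
\end{corollary}
\begin{proof}See \ref{appD}.\end{proof}

The reason is that $\boldsymbol\delta$ vanishes away from the border, so all information on $\rho$ originates there. Adding regions makes the problem harder.

\subsection*{Limitations}

The weights are known, the innovation variance is constant, and $\phi$ stays away from $\pm1$ and $\rho$ from $-1$. Anchoring by regional observations is not treated. Optimality is proved for $\rho$ under Gaussian errors. We do not claim that \eqref{loss}, or the extra growth conditions for $\hat\beta$ and $\hat\Y$, are sharp.

\section{Conclusions}

What national totals reveal about spatial dependence is measured by the index $\mathcal I$. It combines the strength of the covariates, their effective number and the imbalance of the column sums of $\W$. When it diverges, efficient inference on $\rho$ is available for any number of regions, including near $\rho=1$. Standard errors for the coefficients and the regional series must include the uncertainty in $\hat\rho$, which on large grids dominates the variance of the slope.

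\appendix
\section{Matrices and Preliminary Results}\label{appA}

\begin{lemma}\label{geom}
Under Assumptions \ref{a2} and \ref{a3}, the following hold on $\mathcal S$.
\begin{itemize}
\item[(a)] $\|R_s\|\le C$, $1\le\|p_s\|\le C$ and $\omega\le C$. Also $\|\partial_s^jp_s\|\le C_j\|\dot p_s\|$ for $j\ge1$, and $\|\dot p_s\|\asymp\omega$ for $|s|\le1$.
\item[(b)] If $s_1<\dots<s_M$, then $\sum_{i<M}d(s_i,s_{i+1})^2\le(\pi K/2)^2d(s_1,s_M)^2$.
\item[(c)] $d(s,0)\ge c\,\omega\min(|s|,1)$. A subset of $\{s:d(s,0)\le\varrho\}$ that is $\varepsilon$-separated for $d$ has at most $1+C\varrho^2/\varepsilon^2$ points.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\|\W^j\|\le K$ for all $j$, we have $\|R_s\|\le K(1-r)/(1-|r|)\le2K^2$. From $R_s^\top\one=\one$ we get $\one^\top p_s=\sqrt n$, so $\|p_s\|\ge1$. Differentiation gives
\begin{equation}\label{ode}
\dot R=(\W^\top R-\I)R,\qquad \ddot R=(2\W^\top R-\I)\dot R .
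\end{equation}
Repeated differentiation and Gronwall's inequality give the remaining claims.

(b) For $r\in[r_1,r_M]$, Equation \eqref{secant} gives $p_s-p_{s_1}=\vartheta_r(\W^\top)(p_{s_M}-p_{s_1})$, where
\[
\vartheta_r(z)=\frac{(r-r_1)(1-r_Mz)}{(r_M-r_1)(1-rz)},\qquad \partial_r\vartheta_r(z)=\frac{(1-r_1z)(1-r_Mz)}{(r_M-r_1)(1-rz)^2}.
\]
Fix $|z|=1$. As a M\"obius function of $r$, $\vartheta_r(z)$ traces a segment or a circular arc from $0$ to $1$. On $(-1,1)$ the argument of $1-rz$ varies by at most $\pi/2$, so the tangent turns by at most $\pi$. The arc is at most a semicircle and has length at most $\pi/2$. Thus $f_i=\vartheta_{r_{i+1}}-\vartheta_{r_i}$ satisfy $\sum_i|f_i(z)|^2\le\pi^2/4$.

By Sz.-Nagy (1953), a contraction $\tilde W$ has a unitary dilation $U$: for $f$ analytic near the closed unit disc, $f(\tilde W)x$ is an orthogonal projection of $f(U)x$. The spectral theorem for $U$ gives $\sum_i\|f_i(\tilde W)x\|^2\le\pi^2\|x\|^2/4$. Passing from a contraction to the similar matrix $\W^\top$ costs a factor $K^2$.

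(c) By (a) and Taylor's formula, $d(s,0)\ge\omega|s|/2$ for $|s|\le c$. For larger $|s|$, apply (b) to the three points $0$, $c\operatorname{sign}(s)$ and $s$. Finally, $M$ separated points in the ball satisfy $(M-1)\varepsilon^2\le(\pi K\varrho)^2$ by (b).
\end{proof}

\paragraph{Normalization}
Put $b=\beta/(1-\rho)$, $e_t=p_0^\top\mathbf u_t/(1-\rho)$ and $\Delta_s=(X_0-X_s)b$. Then
\[
y:=\Y_a/\sqrt n=X_0b+e=X_sb+\Delta_s+e,\qquad \operatorname{Var}(e)=\tau^2\Sigma_\phi,
\]
where $\tau=\sigma\|p_0\|/(1-\rho)$. Our statements are invariant under rescaling the outcome and changing the basis of the covariates. We may therefore assume $\tau=1$ and $X_0^\top X_0=\I_k$. Then $|b|^2\asymp\lambda$, $k_*=\tr\Gamma$ and $|a|\le K\|a\|$. From now on $S$ and $\hat e$ are computed from $y$ and indexed by $s$. Write
\[
\kappa=(\lambda+k_*)^{1/2},\qquad \mathcal U=[-1/K,1/K]\times\mathcal F,\qquad\text{so that}\quad \mathcal I^{1/2}=\lambda\omega/\kappa .
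\]

Define $L_\varphi$ by $(L_\varphi x)_1=(1-\varphi^2)^{1/2}x_1$ and $(L_\varphi x)_t=x_t-\varphi x_{t-1}$ for $t\ge2$. Then $\Omega_\varphi=L_\varphi^\top L_\varphi$. On $\mathcal F$, the matrices $L_\varphi^{\pm1}$ and their derivatives of any fixed order have bounded norm. With $L=L_\phi$, the entries of $\xi=Le$ are independent, standardized and bounded in $L^{2\nu}$.

For $B\in\{\I,D,E,\Omega_\varphi\}$, define the following functions of $(s,\varphi)$:
\begin{gather*}
G=(X_s^\top\Omega_\varphi X_s)^{-1}X_s^\top\Omega_\varphi,\qquad H=X_sG,\qquad N=\I-H,\\
P=L_\varphi HL_\varphi^{-1},\qquad \mathcal M=N^\top BN .
\end{gather*}
Here $P$ is the orthogonal projection on $\operatorname{col}(L_\varphi X_s)$. The fitted coefficient is $b+G(\Delta_s+e)$ and the residual is $N(\Delta_s+e)$. We write $G_0$ for $G$ at $(0,\phi)$.

\begin{lemma}\label{mat}
Let $\Pi$ be one of $X,G,H,N,P,\mathcal M$, or its first or second derivative in $\varphi$. Under Assumptions \ref{a2}--\ref{a4}, $\|\Pi\|\le C$ and, with $d=d(s,s')$,
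\[
\|\Pi_s-\Pi_{s'}\|\le Cd,\qquad \|\Pi_s-\Pi_{s'}\|_F\le C\sqrt{k_*}\,d,\qquad \|\Delta_s-\Delta_{s'}\|\le C\sqrt\lambda\,d .
\]
On $\mathcal U$ the same bounds hold for $\partial_s^j\Pi$ and $\partial_s^j\Delta$, $j=1,2,3$, with $\omega$ in place of $d$. These differences and derivatives of $\Pi$ have rank at most $Ck$.
\end{lemma}
\begin{proof}
Assumption~\ref{a4} gives $\|(X_s-X_0)a\|\le C|a|\le C\min(\|X_sa\|,\|a\|)$. Hence the singular values of $X_s$ lie in $[c,C]$. The bounds for $X$ and $\Delta$ follow from Assumption~\ref{a4}(a) and Lemma~\ref{geom}(a), summing over an orthonormal basis for the Frobenius norm.

Every other $\Pi$ is a sum of boundedly many products of bounded factors. Each factor is $X_s$, $X_s^\top$, $(X_s^\top\Omega_\varphi X_s)^{-1}$ or free of $s$. Telescope the products and use $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$, or apply the product rule. Each resulting term contains a difference or derivative of $X_s$ or $X_s^\top$, and its other factors are bounded.
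\end{proof}

We use three standard inequalities. For nonrandom $a$ and $A$, Whittle (1960) gives
\begin{equation}\label{whittle}
\|a^\top\xi+\xi^\top A\xi-\tr A\|_{L^\nu}\le C(\|a\|+\|A\|_F).
\end{equation}
Next, let a continuous process satisfy $\|\zeta_s-\zeta_{s'}\|_{L^\nu}\le\kappa\, d(s,s')$ on a set with packing numbers $\mathcal D(\varepsilon)$. By van der Vaart and Wellner (1996, Corollary 2.2.5),
\begin{equation}\label{chain}
\mathbb E\sup_{s,s'}|\zeta_s-\zeta_{s'}|\le C\kappa\int_0^{\operatorname{diam}}\mathcal D(\varepsilon)^{1/\nu}\,d\varepsilon .
\end{equation}
Finally, let $f$ be a smooth vector-valued function on a rectangle with side lengths in $[c,C]$. The fundamental theorem of calculus, applied in each variable, gives
\begin{equation}\label{sob}
\sup\|f\|\le C\int\big(\|f\|+\|\partial_1f\|+\|\partial_2f\|+\|\partial_1\partial_2f\|\big).
\end{equation}
We also use its one-variable version.

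\begin{lemma}\label{clt}
Let $A$ be symmetric with $\tr A=0$, $\|A\|\to0$ and $\|a\|^2+2\|A\|_F^2=1$. Suppose that $\xi$ is Gaussian, or that $\|a\|_\infty\to0$ and $\sum_tA_{tt}^2\to0$. Then $a^\top\xi+\xi^\top A\xi\xrightarrow{d}\mathcal N(0,1)$.
\end{lemma}
\begin{proof}
For Gaussian $\xi$, the cumulant of order $j\ge3$ is $2^{j-1}(j-1)!\tr A^j+2^{j-3}j!\,a^\top A^{j-2}a$, which tends to zero.

In the other case, $\sum_tA_{tt}(\xi_t^2-1)\to0$ in $L^2$, both for $\xi$ and for a Gaussian vector. What remains is a multilinear polynomial with influences $a_t^2+4\sum_{t'\ne t}A_{tt'}^2\le\|a\|_\infty^2+4\|A\|^2\to0$. Apply Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010). It states that, for a multilinear polynomial of bounded degree, unit variance and vanishing influences, replacing independent standardized inputs with bounded third absolute moments by Gaussian ones changes the distribution function by $o(1)$.
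\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

\paragraph{1. Identifiability}
The covariance of $\Y_a$ determines exactly $\phi$ and $\sigma^2m_\rho$, and a change in $m_\rho$ can be offset by $\sigma^2$. So $\theta$ is identifiable if and only if $\Z_a(r)a=\Z_a(\rho)\beta$ forces $(r,a)=(\rho,\beta)$. The criterion follows from the resolvent identity
\begin{equation}\label{resolvent}
\Z_a(\rho)\beta=\Z_a(r)\beta+(\rho-r)\mathbf g(r).
\end{equation}
It fails if $\beta=0$. It also fails if $\boldsymbol\delta=0$, because $X_s$ is then constant.

Otherwise, for $s\ne0$, the vectors $p_s$ and $p_0$ are distinct by \eqref{secant}. They have the same nonzero sum, so they are linearly independent, and $p_0b^\top-p_sa^\top\ne0$ for every $a$. Equality of the means says that each $\Z_t$ is orthogonal to this matrix. The triples $(\Z,s,a)$ with this property and $s\neq0$ form a smooth manifold of dimension $nTk-T+k+1<nTk$. Its projection on the space of designs is a null set. The designs with $\operatorname{rank}X_0<k$ also form a null set. This proves i).

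\paragraph{2. The order of $v$}
From here on $\mathcal I\to\infty$. Since $\omega\le C$, we have $\lambda\to\infty$ and $\lambda^2/k_*\to\infty$. Hence $\kappa^2/\lambda=1+k_*/\lambda=O(\sqrt k)$. At $\varphi=\phi$, put
\[
\mathcal G_s=(\I-P_s)L\dot X_s(LX_s)^+,\qquad \mathcal G=\mathcal G_0,\qquad h=(\I-P_0)L\dot X_0b,
\]
where $+$ denotes the pseudoinverse. Then $\dot P_s=\mathcal G_s+\mathcal G_s^\top$, $\mathcal G^2=0$ and $\|\mathcal G\|\le C\omega$. Substituting $\Z_a(r)=\sqrt nX_s/(1-r)$ in the definitions gives
\begin{equation}\label{dict}
\begin{aligned}
J_0&:=\|h\|^2=(1-\rho)^2J,& q_0&:=\|\mathcal G\|_F^2=(1-\rho)^2q,\\
\V&=(1-\rho)^2(X_0^\top\Omega_\phi X_0)^{-1},& \gamma&=b+G_0\dot X_0b .
\end{aligned}
\end{equation}
Replace $a'$ by $-a'/s$ in Assumption~\ref{a4}(b) and let $s\to0$. Together with (a), this gives
\[
\|(\I-P_0)L\dot X_0a'\|=\min_a\|L(X_0a+\dot X_0a')\|\asymp\omega|a'|
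\]
for each $a'$ covered by (b). The upper bound holds for all $a'$. Thus $J_0\asymp\lambda\omega^2$ and $q_0\le Ck_*\omega^2$. If $k$ is unbounded then $q_0\asymp k_*\omega^2$, and if $k$ is bounded then $k_*=o(\lambda)$. In both cases $J_0+q_0\asymp\kappa^2\omega^2$, so $v\asymp(1-\rho)^2/\mathcal I$.

\paragraph{3. A bound over the whole search interval}
The residual at $(s,\varphi)$ satisfies
\begin{equation}\label{decomp}
\hat e^\top B\hat e=\Delta_s^\top\mathcal M\Delta_s+\tr(\mathcal M\Sigma_\phi)+\zeta(s,\varphi),
\end{equation}
where $\zeta=2\Delta_s^\top\mathcal Me+e^\top\mathcal Me-\tr(\mathcal M\Sigma_\phi)$. By Lemma~\ref{mat} and \eqref{whittle}, the increments in $s$ of $\zeta$ and $\partial_\varphi\zeta$ have $L^\nu$ norm at most $C\kappa\,d(s,s')$. For each $\varphi$, apply \eqref{chain} to both processes with the packing bound of Lemma~\ref{geom}(c). The integral converges because $\nu>2$. Then \eqref{sob} in the variable $\varphi$ gives
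\[
\mathbb E\sup_{d(s,0)\le\varrho,\ \varphi\in\mathcal F}|\zeta(s,\varphi)-\zeta(0,\varphi)|\le C\kappa\varrho\qquad(\varrho>0).
\]
It follows that, for each fixed $\varepsilon>0$,
\begin{equation}\label{peel}
\sup_{\mathcal S\times\mathcal F}\big\{|\zeta(s,\varphi)-\zeta(0,\varphi)|-\varepsilon\lambda\,d(s,0)^2\big\}=O_P(\kappa^2/\lambda).
\end{equation}
Indeed, let $\varrho_j=2^jM\kappa/\lambda$. On $d(s,0)\le\varrho_0$ the supremum has mean at most $CM\kappa^2/\lambda$. On $\varrho_j<d(s,0)\le\varrho_{j+1}$ it is positive with probability at most $C2^{-j}/(\varepsilon M)$. Sum over $j$ and take $M$ large.

Now take $B=\Omega_\varphi$, so that \eqref{decomp} equals $S(s,\varphi)$. By Assumption~\ref{a4}(b),
\[
\Delta_s^\top\mathcal M\Delta_s=\min_a\|L_\varphi(\Delta_s-X_sa)\|^2\ge c\lambda\,d(s,0)^2 .
\]
Also $\mathcal M=\Omega_\varphi N$, so $\tr(\mathcal M\Sigma_\varphi)=T-k$ does not depend on $s$. In differences and derivatives in $s$ of the trace term, we may thus replace $\Sigma_\phi$ by $\Sigma_\phi-\Sigma_\varphi$. The rank and Frobenius bounds of Lemma~\ref{mat} give
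\begin{equation}\label{bias}
\begin{aligned}
|\tr\{(\mathcal M_s-\mathcal M_0)\Sigma_\phi\}|&\le C\sqrt{kk_*}\,|\varphi-\phi|\,d(s,0),\\
|\partial_s^j\tr(\mathcal M\Sigma_\phi)|&\le C\sqrt{kk_*}\,|\varphi-\phi|\,\omega\qquad\text{on }\mathcal U,\ j=1,2 .
\end{aligned}
\end{equation}
Let $\hat s(\varphi)$ minimize $S(\cdot,\varphi)$, and let $\hat d=d(\hat s(\varphi),0)$. From $S(\hat s(\varphi),\varphi)\le S(0,\varphi)$ we obtain, uniformly in $\varphi$,
\begin{equation}\label{basic}
\lambda\hat d^2\le C\sqrt{kk_*}\,|\varphi-\phi|\,\hat d+O_P(\kappa^2/\lambda).
\end{equation}

\paragraph{4. The temporal parameter}
Write $\mathrm{err}(\varphi)$ for any term bounded in absolute value by $Ck|\varphi-\phi|+O_P(\sqrt T)$, uniformly on $\mathcal F$. Since $\hat d\le C$, Equation \eqref{basic} gives $\lambda\hat d^2=\mathrm{err}(\varphi)$. By \eqref{whittle} and \eqref{sob}, $\sup_\varphi|\zeta(0,\varphi)|=O_P(\sqrt T)$. With \eqref{peel}, the first and last terms of \eqref{decomp} at $\hat s(\varphi)$ are therefore $\mathrm{err}(\varphi)$, for each of the four matrices $B$.

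For the middle term, put $\Xi=\Sigma_\phi-\Sigma_\varphi$. Since $N\Sigma_\varphi N^\top=\Sigma_\varphi-H\Sigma_\varphi$,
\[
N\Sigma_\phi N^\top+H\Sigma_\varphi-\Sigma_\phi=-H\Xi N^\top-\Xi H^\top .
\]
The right side has rank at most $2k$ and norm at most $C|\varphi-\phi|$. Hence
\begin{equation}\label{moments}
\hat e^\top B\hat e+\tr(BH\Sigma_\varphi)=\tr(B\Sigma_\phi)+\mathrm{err}(\varphi).
\end{equation}
The case $B=\Omega_\varphi$ gives
\begin{equation}\label{scale}
S(\hat s(\varphi),\varphi)/(T-k)=1+O(|\varphi-\phi|)+O_P(T^{-1/2}).
\end{equation}
As $\tr(BH\Sigma_\varphi)=O(k)$, it follows that $\tr(B\hat\Sigma)=\tr(B\Sigma_\phi)+\mathrm{err}(\varphi)$. Now $\tr\Sigma_\phi=T/(1-\phi^2)$ and $\tr(D\Sigma_\phi)=(T-1)\phi/(1-\phi^2)$. So, uniformly on $\mathcal F$,
\[
|\Psi(\varphi)-\phi|\le C(k/T)|\varphi-\phi|+O_P(T^{-1/2}).
\]
Since $k/T\to0$, the $\lceil\log T\rceil$ iterations give $\hat\phi-\phi=O_P(T^{-1/2})$.

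For the maximum likelihood estimator, $\tau^2$ is a free parameter, so $\hat s$ again minimizes $S(\cdot,\hat\phi)$. With its residual $\hat e$ held fixed, $\hat\phi$ minimizes $\log(\hat e^\top\Omega_\varphi\hat e)-T^{-1}\log(1-\varphi^2)$ on $\mathcal F$. By \eqref{moments} for $B=\I,D,E$, the derivative of this function is, uniformly,
\[
\frac{2(\varphi-\phi)}{1-2\varphi\phi+\varphi^2}+O_P(T^{-1/2}+k/T).
\]
Hence $\hat\phi-\phi=O_P(T^{-1/2}+k/T)$.

For either estimator, the stated condition on $k$ gives $\sqrt k(\hat\phi-\phi)=o_P(1)$, and the rest of the proof is common to both. Write $\hat s=\hat s(\hat\phi)$. Equation \eqref{basic} gives $\hat d=O_P(\kappa/\lambda)=O_P(\omega\mathcal I^{-1/2})$. By Lemma~\ref{geom}(c),
\begin{equation}\label{rate}
\hat s=O_P(\mathcal I^{-1/2}),\qquad \|\Delta_{\hat s}\|=O_P(\kappa/\sqrt\lambda).
\end{equation}
Since $m_r=n\|p_s\|^2/(1-r)^2$, Equations \eqref{scale} and \eqref{rate} give $\hat\sigma^2/\sigma^2\to1$.

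\paragraph{5. The law of $\hat\rho$}
Take $B=\Omega_\varphi$. Lemma~\ref{mat}, \eqref{whittle} and \eqref{sob} give
\[
\sup_{\mathcal U}|\partial_s^2\zeta|+\sup_{\varphi}|\partial_\varphi\partial_s\zeta(0,\varphi)|=O_P(\kappa\omega).
\]
At $\varphi=\hat\phi$, the derivatives in \eqref{bias} are $o_P(\kappa\omega)$. The first $s$-derivative of $\Delta_s^\top\mathcal M\Delta_s$ vanishes at $s=0$. Its second derivative equals $2J_0$ at $(0,\phi)$ and is Lipschitz on $\mathcal U$ with constant $C\lambda\omega^2$. Since $\kappa\omega=o(J_0)$, we obtain, uniformly for $s$ between $0$ and $\hat s$,
\[
\partial_s^2S(s,\hat\phi)=2J_0\{1+o_P(1)\},\qquad \partial_sS(0,\hat\phi)=\partial_sS(0,\phi)+o_P(\kappa\omega).
\]
Moreover $\partial_sS(0,\phi)=-(Ly)^\top\dot P_0Ly=-2(h^\top\xi+\xi^\top\mathcal G\xi)$. With probability tending to one $\hat s$ is interior, and its first-order condition gives
\begin{equation}\label{expand}
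\frac{J_0\,\hat s}{(J_0+q_0)^{1/2}}=\frac{h^\top\xi+\xi^\top\mathcal G\xi}{(J_0+q_0)^{1/2}}+o_P(1).
\end{equation}

Let $a_0$ be any unit vector in $\operatorname{col}(LX_0)$, so that $a_0\perp h$. For fixed $c_1^2+c_2^2=1$, apply Lemma~\ref{clt} with
\[
a=\frac{c_1h}{(J_0+q_0)^{1/2}}+c_2a_0,\qquad A=\frac{c_1(\mathcal G+\mathcal G^\top)}{2(J_0+q_0)^{1/2}}.
\]
The trace and normalization conditions follow from $\mathcal G^2=0$, and $\|A\|\le C/\sqrt\lambda\to0$. In the non-Gaussian case, $a$ lies in the image under $L$ of the subspace in Assumption~\ref{a5}. That image also has vanishing leverage, because $\|Lx\|_\infty\le2\|x\|_\infty$ and $\|Lx\|\ge c\|x\|$. So $\|a\|_\infty\to0$. From $\mathcal G=\mathcal GP_0$ we also get $\sum_t\mathcal G_{tt}^2\le q_0\max_t(P_0)_{tt}=o(q_0)$.

Hence \eqref{expand} and $a_0^\top\xi$ converge jointly to $\mathcal N_2(0,\I_2)$. Since $\hat\rho-\rho=(1-\rho)\{1-\exp(-\hat s)\}$, the law of $\hat\rho$ follows from \eqref{dict}.

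\paragraph{6. The variance estimator}
Let $\hat b=\hat\beta/(1-\hat\rho)$. By \eqref{dict} and \eqref{scale}, $(1-\hat\rho)^2J(\hat\theta)$ equals $1+o_P(1)$ times $\|L_{\varphi}N\dot X_s\hat b\|^2$, evaluated at $(\hat s,\hat\phi)$. In $\hat b=b+Ge+G\Delta_{\hat s}$, the last term contributes a vector of norm at most $C\omega\|\Delta_{\hat s}\|=o_P(\kappa\omega)$. By Lemma~\ref{mat} and \eqref{sob}, the map $(s,\varphi)\mapsto L_\varphi N\dot X_s(b+Ge)$ has gradient $O_P(\kappa\omega)$ uniformly on $\mathcal U$. Its value at $(0,\phi)$ is $h+\mathcal G\xi$, and \eqref{whittle} gives
\[
\|h+\mathcal G\xi\|^2=J_0+q_0+O_P(\kappa\omega^2).
\]
So $J(\hat\theta)/(J+q)\to1$. At the interior minimizer $\partial_r^2S=\partial_s^2S/(1-\hat\rho)^2$, so item 5 gives $(T-k)\partial_r^2S/(2SJ)\to1$. Thus $\hat v/v\to1$.

\paragraph{7. The law of $\hat\beta$}
Let $k_*=O(\lambda)$. Then $\mathcal I\asymp\lambda\omega^2$, and \eqref{rate} gives $\Delta_{\hat s}=-\hat s\dot X_0b+o_P(1)=O_P(1)$ in norm. By Lemma~\ref{mat} and \eqref{sob}, the gradient of $\ell^\top Ge$ is $O_P(\|\ell\|)$ uniformly on $\mathcal U$. Hence
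\begin{equation}\label{bexp}
\ell^\top(\hat b-b)=\ell^\top G_0e-\hat s\,\ell^\top G_0\dot X_0b+o_P(\|\ell\|).
\end{equation}
Combine this with \eqref{dict} and the identity $\hat\beta-\beta=(1-\hat\rho)(\hat b-b)-(\hat\rho-\rho)b$ to get
\[
\ell^\top\{\hat\beta-\beta+\gamma(\hat\rho-\rho)\}=(1-\rho)\{\ell^\top G_0e+o_P(\|\ell\|)\}.
\]
Here $(1-\rho)\ell^\top G_0e=(\ell^\top\V\ell)^{1/2}a_0^\top\xi$ for a unit vector $a_0\in\operatorname{col}(LX_0)$, and $\ell^\top\V\ell\asymp(1-\rho)^2\|\ell\|^2$. Item 5 now proves \eqref{joint}, which completes ii).

\paragraph{8. The disaggregated series}
Put $\pi_s=p_s/\|p_s\|^2$ and $\mathcal Z_s=(\I_T\otimes R_s^\top)\Z=(1-r)\A_r^{-1}\Z$. Since $\mathbf B\mathbf C^\top\Sigma_a^{-1}=\I_T\otimes R_0^\top\pi_0/\sqrt n$,
\begin{equation}\label{pred}
\hat\Y=\mathcal Z_{\hat s}\hat b+\hat e\otimes R_{\hat s}^\top\pi_{\hat s},\qquad \Y^*=\mathcal Z_0b+e\otimes R_0^\top\pi_0 .
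\end{equation}
We have $X_0=(\I_T\otimes\one^\top/\sqrt n)\Z+(\I_T\otimes p_0^\top)\check\Z$. With \eqref{within}, this gives $\|\Z\|\le C\sqrt n$, and so $\|\mathcal Z_s\|\le C\sqrt n$. Because $R_s^\top\one=\one$, we may replace $\Z$ by $\check\Z$ in derivatives of $\mathcal Z_s$. Thus $\|\dot{\mathcal Z}_sb\|\le C\sqrt{n\lambda}$.

The matrix $G$ and its derivatives have $k$ rows and bounded norm, so \eqref{sob} gives $\sup_{\mathcal U}\|Ge\|=O_P(\sqrt k)$. Hence $\hat b-b$ and $\hat e-e=\Delta_{\hat s}-X_{\hat s}(\hat b-b)$ both have norm $O_P(\sqrt k)$. Subtracting in \eqref{pred},
\[
\|\hat\Y-\Y^*\|=O_P\big(\sqrt{nk}+|\hat s|\sqrt{n\lambda}+|\hat s|\sqrt T\big).
\]
Together with \eqref{rate} and $\tau\asymp\sigma/(1-\rho)$, this is \eqref{loss}.

For the last claims, replace $w$ by $(\I-\mathbf P_1)^\top w$. This changes none of the quantities in the statement, because $\mathbf P_1$ is idempotent and $\mathbf C\hat\Y=\mathbf C\Y^*=\mathbf C\Y$. The blocks of $w$ now satisfy $\pi_0^\top R_0w_t=0$. Scale $w$ so that $\sum_t\|R_0w_t\|^2=1$. Then $w^\top(\Y-\Y^*)=\sum_t(R_0w_t)^\top\mathbf u_t/(1-\rho)$, and its variance $w^\top(\I-\mathbf P_1)\mathbf Bw$ is of order one.

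Put $\ell_s=\mathcal Z_s^\top w$ and $\alpha_s=(\pi_s^\top R_sw_t)_{t\le T}$, so that $\alpha_0=0$. By \eqref{ode} and Gronwall's inequality, $\|\partial_s^jR_sw_t\|\le C\|R_0w_t\|$ for $|s|\le1/K$ and $j\le2$. For $j=1,2$ it follows that $\|\partial_s^j\alpha_s\|\le C$ and, by \eqref{within}, that $a^\top\partial_s^j\ell_s=O(\sqrt n\,|a|)$ uniformly in $a$. From \eqref{pred},
\[
w^\top(\hat\Y-\Y^*)=\ell_0^\top(\hat b-b)+(\ell_{\hat s}-\ell_0)^\top b+\{G^\top(\ell_{\hat s}-\ell_0)+N^\top\alpha_{\hat s}\}^\top(\Delta_{\hat s}+e).
\]
As a function of $(s,\varphi)$, the vector in braces vanishes at $s=0$ and has derivatives of norm $O(\sqrt n)$. Applying \eqref{sob} to the $s$-derivative of its product with $e$ shows that the last term is $O_P(\sqrt n|\hat s|)$. The middle term is $\hat s\,\dot\ell_0^\top b+O(\sqrt{n\lambda}\,\hat s^2)$. Both remainders are $o_P(1)$, because $n=o(\lambda\omega^4)$.

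Finally $\ell_0=(1-\rho)\mathbf M^\top w$, and differentiation of $(1-r)\A_r^{-1}\Z$ gives $\dot\ell_0^\top b-\ell_0^\top G_0\dot X_0b=(1-\rho)w^\top\mathbf m$. By \eqref{bexp},
\[
w^\top(\hat\Y-\Y^*)=(1-\rho)\,w^\top\mathbf MG_0e+(1-\rho)\hat s\,w^\top\mathbf m+o_P(1+\|\ell_0\|).
\]
The remainder is $o_P(\sigma_w)$, since $\sigma_w^2\ge c(1+\|\ell_0\|^2)$. By the joint limit in item 5, the two leading terms add up to $a_wN_T$. For Gaussian innovations, $\Y-\Y^*$ is Gaussian and independent of $\Y_a$, which gives the final claim.\qed

\section{Proof of Theorem \ref{lower}}\label{appC}

All alternatives keep $\phi$ fixed and choose $\sigma'$ so that $\tau'=1$. Thus $\Sigma_a$ is unchanged, an alternative is a pair $(s,b')$, and $\lambda(\theta')\asymp|b'|^2$. For $g>0$, give $b'$ the prior $\mathcal N(0,g(X_s^\top\Omega_\phi X_s)^{-1})$. Then $Ly$ has law $\mathbb Q_s=\mathcal N(0,\I+gP_s)$. These covariances have equal determinants and inverses $\I-gP_s/(1+g)$. Their Kullback--Leibler divergence is therefore
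\begin{equation}\label{KL}
\mathrm{KL}(\mathbb Q_s,\mathbb Q_{s'})=\frac{g^2\{k-\tr(P_sP_{s'})\}}{2(1+g)}=\frac{g^2\|P_s-P_{s'}\|_F^2}{4(1+g)} .
\end{equation}

\paragraph{Part i)}
Take $g=\lambda/k_*$. Lemma~\ref{mat} and \eqref{KL} give $\mathrm{KL}(\mathbb Q_0,\mathbb Q_s)\le C\mathcal Is^2$ for $|s|\le1/K$. By Pinsker's inequality, there is $s_1=s_1(K,I_0)\in(0,1/(2K)]$ for which the total variation distance is at most $0.1$. Put $c_0=\{1-\exp(-s_1)\}/2$. Under one of the two mixtures, $\tilde\rho$ errs by at least $c_0(1-\rho)$ with probability at least $0.45$.

Under either prior, $U=|b'|^2$ is a nonnegative Gaussian quadratic form with $\mathbb EU\asymp gk_*=\lambda$. It satisfies $\mathbb E\exp(-xU)\le(1+2x\,\mathbb EU)^{-1/2}$ for $x>0$. Markov's inequality, applied to $U$ and to $\exp(-xU)$, gives $\lambda/C\le\lambda(\theta')\le C\lambda$ with prior probability at least $0.9$. The supremum is therefore at least $0.35$.

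\paragraph{Part ii)}
Fix an integer $M$ and put $\rho_j=\rho+2jx\sqrt v$ for $0\le j\le M$. The corresponding coordinates are $s_j=2jx\sqrt{v_0}\{1+o(1)\}$, where $v_0=(J_0+q_0)/J_0^2\to0$. We construct a prior at each $s_j$ with two properties:
\begin{itemize}
\item[(P1)] it gives probability $1-o(1)$ to the parameter set in the statement;
\item[(P2)] the laws $\mathbb P_j$ of the data satisfy $1-\mathrm{TV}(\mathbb P_j,\mathbb P_{j+1})\to2\Phi(-x)$.
\end{itemize}
These suffice. By (P2),
\[
\mathbb P_j(\tilde\rho\ge\rho_j+x\sqrt v)+\mathbb P_{j+1}(\tilde\rho<\rho_{j+1}-x\sqrt v)\ge2\Phi(-x)+o(1).
\]
Summing over $j<M$ gives
\[
\max_j\mathbb P_j(|\tilde\rho-\rho_j|\ge x\sqrt v)\ge\frac{M}{M+1}\,2\Phi(-x)+o(1).
\]
Apply (P1) and let $M\to\infty$. For the construction, passing to subsequences leaves two cases.

\emph{Case $q_0/J_0\to0$.} By item 2 of \ref{appB}, $k_*=o(\lambda)$. Use the point mass at $b_j=b-s_jG_0\dot X_0b$, which satisfies $\|b_j-b\|=O(1)$. By Lemma~\ref{mat},
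\[
L(X_{s_j}b_j-X_0b)=s_jh+O(\sqrt\lambda\,\omega s_j^2+\omega s_j)=s_jh+o(1).
\]
Consecutive laws of $Ly$ are Gaussian with identity covariance and means at distance $2x+o(1)$. This gives (P2). At $(s_j,b_j)$, the value of $\sqrt{J_0}$ changes by $O(\sqrt\lambda\,\omega s_j+\omega)=o(\sqrt{J_0})$, and that of $q_0$ is $O(k_*\omega^2)=o(J_0)$. This gives (P1).

\emph{Case $\liminf q_0/J_0>0$.} Now $k$ is unbounded, so $q_0\asymp k_*\omega^2\to\infty$. Use the Gaussian priors with $g=J_0/q_0=O(1)$. Lemma~\ref{mat} gives $\|\ddot P_s\|_F\le C\sqrt{q_0}$, while $\|\dot P_s\|_F^2=2\|\mathcal G_s\|_F^2$. Hence
\[
\|\mathcal G_{s_j}\|_F^2\sim q_0,\qquad \|P_{s_{j+1}}-P_{s_j}\|_F^2\sim8x^2v_0q_0 .
\]
Under the prior at $s_j$, $J_0(\theta')$ is distributed as $g\|\mathcal G_{s_j}\eta\|^2$ for a standard Gaussian vector $\eta$. Its mean is $J_0\{1+o(1)\}$ and its variance is $O(g^2q_0)=o(J_0^2)$. This gives (P1).

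Since $g^2q_0/(1+g)=1/v_0$, Equation \eqref{KL} shows that consecutive divergences tend to $2x^2$. Diagonalize the two covariances simultaneously. The ratios of their eigenvalues are $1+\mu_i$, with $\max|\mu_i|\le g\|P_{s_{j+1}}-P_{s_j}\|\to0$, and consequently $\frac14\sum\mu_i^2\to2x^2$. The log likelihood ratio is
\[
\frac12\sum_i\Big\{\frac{\mu_i}{1+\mu_i}z_i^2-\log(1+\mu_i)\Big\},
\]
where the $z_i$ are independent centred normals, with variance $1$ under $\mathbb P_j$ and $1+\mu_i$ under $\mathbb P_{j+1}$. By Lyapunov's theorem it tends to $\mathcal N(-2x^2,4x^2)$ and $\mathcal N(2x^2,4x^2)$ respectively. Each error probability of the likelihood ratio test tends to $\Phi(-x)$, which is (P2).\qed

\section{Proofs of Proposition \ref{design} and Corollary \ref{grid}}\label{appD}

\begin{proof}[Proof of Proposition \ref{design}]
For $x\in\mathbb R^n$, let $\mathcal E(x)$ be the $T\times k$ matrix with rows $\sum_ix_i\eta_{it}^\top$. Then $X_s=\sqrt nF+\mathcal E(p_s)\Gamma_0^{1/2}$. The entries of $\mathcal E(x)$ are independent with sub-Gaussian norm at most $C\|x\|$. Hence $\|\mathcal E(x)\|\le C\|x\|(\sqrt T+u)$ with probability at least $1-2\exp(-u^2)$ (Vershynin, 2018, Theorem 4.4.5). In particular, $\|\mathcal E(x)\|$ has $L^T$ norm at most $C\sqrt T\|x\|$. The same theorem, applied to the $nT\times k$ matrix of all the $\eta_{it}$, gives \eqref{within} outside probability $2\exp(-T)$.

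By \eqref{secant}, $p_s-p_{s'}=\pm d(s,s')x_{ss'}$, where $x_{ss'}=R_sR_{s'}\boldsymbol\delta/\|R_sR_{s'}\boldsymbol\delta\|$. By \eqref{ode}, the functions $p_s$, $x_{ss'}$ and $\partial_s^jp_s/\|\dot p_s\|$, $1\le j\le3$, are bounded, as are their derivatives of each fixed order. Let $x$ be one of these functions or one of their first derivatives. Cover $\mathcal S^2$ by $\exp\{o(T)\}$ squares of constant size. On each square, apply \eqref{sob}, Minkowski's inequality and Markov's inequality of order $T$. This gives
\begin{equation}\label{unif}
\sup_{\mathcal S^2}\|\mathcal E(x)\|\le C\sqrt T
\end{equation}
outside probability $\exp(-cT)$, and proves Assumption~\ref{a4}(a).

Let $Q_F$ project on $(\operatorname{col}F)^\perp$, which has dimension at least $T-k$. Fix $(s,s')$. Since $\one^\top p_s=\sqrt n$, $\|p_s\|\le C$ and $x_{ss'}\perp\one$, the independent entries of $\mathcal E(p_s)a+\mathcal E(x_{ss'})a'$ have a common variance $\varsigma^2\asymp\|a\|^2+\|a'\|^2$. By the Hanson--Wright inequality (Vershynin, 2018, Theorem 6.2.1), the squared norm of its projection by $Q_F$ is within $T\varsigma^2/4$ of $\varsigma^2\tr Q_F$, outside probability $2\exp(-cT)$. Take a $1/4$-net of the ellipsoid $\varsigma=1$, with at most $9^{2k}$ points. It yields
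\begin{equation}\label{low}
\|Q_F\{\mathcal E(p_s)a+\mathcal E(x_{ss'})a'\}\|\ge c\sqrt T(\|a\|+\|a'\|)\quad\text{for all }a,a'
\end{equation}
outside probability $\exp(-cT)$, since $k=o(T)$. Take a union bound over a grid in $\mathcal S^2$ of small constant mesh. The bound \eqref{unif} for first derivatives then extends \eqref{low} to all $(s,s')$, with $c$ halved. Apply \eqref{low} to $\Gamma_0^{1/2}a$ and $\pm d(s,s')\Gamma_0^{1/2}a'$. This is Assumption~\ref{a4}(b), with any $s'$ as the true value. If $X_sa=0$, it gives $\Gamma_0a=0$ and then $Fa=0$, so $a=0$.

For the leverage, a unit vector in $\operatorname{col}(X_0:\dot X_0b)$ has the form $Fa''+\mathcal E(p_0)a+\mathcal E(x_{00})a'$. By \eqref{low}, $\|a\|+\|a'\|\le C/\sqrt T$, and then \eqref{unif} gives $\|Fa''\|\le C$. Outside probability $T^{-2}$, every row of the two random matrices has norm at most $C(k+\log T)^{1/2}$. So the entries of all such unit vectors tend to zero uniformly. The exceptional probabilities are summable, and the Borel--Cantelli lemma completes the proof.
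\end{proof}

\begin{proof}[Proof of Corollary \ref{grid}]
Degrees lie between $3$ and $8$, so Assumption~\ref{a2} holds. Proposition~\ref{design} applies with $f_t=(1,1/2)^\top$ and $\Gamma_0=\operatorname{diag}(0,1/12)$. Thus $\lambda=T\beta_1^2/(12\sigma^2)$ and $k_*\le C$. With $\varepsilon=1-\rho$, part i) reduces to $\omega^2\asymp\sqrt{\varepsilon/n}$.

Let $\mathbf D$ be the diagonal matrix of degrees. In the inner product weighted by $\mathbf D$, the matrix $\I-\W$ is self-adjoint with spectrum in $[0,2]$. Its quadratic form is $\mathcal Q(\chi)=\sum_{\text{edges}}(\chi_i-\chi_j)^2$. The vector $f=\mathbf D^{-1}\one-\one/8$ vanishes in the interior and lies in $[3/40,5/24]$ on the border. Let $\mu$ be its spectral measure. We have $\W^\top\mathbf D=\mathbf D\W$ and $\boldsymbol\delta=-\mathbf D(\I-\W)f$. Also $\varepsilon+\rho x\asymp\varepsilon+x$ on $[0,2]$. Therefore
\begin{equation}\label{spec}
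n\omega^2\asymp\int\frac{\varepsilon^2x^2}{(\varepsilon+x)^4}\,d\mu(x).
\end{equation}
For $u>0$ define
\[
\psi(u)=\int\frac{u}{u+x}\,d\mu(x)=\sup_{\chi\neq0}\frac{u\langle f,\chi\rangle^2}{u\langle\chi,\chi\rangle+\mathcal Q(\chi)} .
\]
Along a row or column of the grid, the value at either end satisfies
\[
\chi_{\rm end}^2\le n^{-1/2}\sum_j\chi_j^2+2\Big(\sum_j\chi_j^2\Big)^{1/2}\Big(\sum_j(\chi_{j+1}-\chi_j)^2\Big)^{1/2}.
\]
Summing over rows and columns and using the Cauchy--Schwarz inequality gives
\[
\langle f,\chi\rangle^2\le C\{\|\chi\|^2+\sqrt n\,\|\chi\|\mathcal Q(\chi)^{1/2}\}.
\]
So $\psi(u)\le C(1+\sqrt{nu})$ for all $u>0$. The test function $\chi=(1-\sqrt\varepsilon\operatorname{dist}(\cdot,\text{border}))_+$ has $\langle f,\chi\rangle\ge c\sqrt n$ and $\varepsilon\langle\chi,\chi\rangle+\mathcal Q(\chi)\le C\sqrt{n\varepsilon}$. So $\psi(\varepsilon)\ge c\sqrt{n\varepsilon}$.

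The integral in \eqref{spec} is at most $\psi(\varepsilon)\le C\sqrt{n\varepsilon}$. For the reverse bound, the ranges $x<\varepsilon/M$ and $x>M\varepsilon$ contribute to $\psi(\varepsilon)$ at most
\[
2\psi(\varepsilon/M)+2\psi(M\varepsilon)/M\le C(1+\sqrt{n\varepsilon/M}).
\]
Since $n\varepsilon\to\infty$, a large fixed $M$ gives $\mu[\varepsilon/M,M\varepsilon]\ge c\sqrt{n\varepsilon}$. The integrand in \eqref{spec} is bounded below on this interval. This proves i).

For ii), $TV_1/12=\tr(\Gamma\V)\asymp\sigma^2k_*$, so $V_1\le C\sigma^2/T$. By \eqref{dict}, $|\gamma-b|\le C\omega|b|$. The seminorm involves only the slope and $\omega\to0$, so the slope entry of $\gamma$ satisfies $\gamma_1\sim\beta_1/(1-\rho)$. Hence
\[
v\gamma_1^2\asymp\frac{\beta_1^2}{\lambda\omega^2}\asymp\frac{\sigma^2}{T\omega^2}\ge c\,V_1\sqrt{\frac n{1-\rho}} .
\]
Equation \eqref{joint} gives both claims.
\end{proof}

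\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bekker, P.A., 1994. Alternative approximations to the distributions of instrumental variable estimators. Econometrica 62, 657--681.
\item Chamberlain, G., 2007. Decision theory applied to an instrumental variables model. Econometrica 75, 609--652.
\item Chao, J.C., Swanson, N.R., 2005. Consistent estimation with a large number of weak instruments. Econometrica 73, 1673--1692.
\item Chioda, L., Jansson, M., 2009. Optimal invariant inference when the number of instruments is large. Econometric Theory 25, 793--805.
\item Chow, G.C., Lin, A., 1971. Best linear unbiased interpolation, distribution, and extrapolation of time series by related series. Review of Economics and Statistics 53, 372--375.
\item Hayes, A., Levin, K., 2024. Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. arXiv:2410.10772.
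\item Jones, R.L., Ostrovskii, I.V., Rosenblatt, J.M., 1996. Square functions in ergodic theory. Ergodic Theory and Dynamical Systems 16, 267--305.
\item Lee, L.-F., 2004. Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. Econometrica 72, 1899--1925.
\item Mikusheva, A., Sun, L., 2022. Inference with many weak instruments. Review of Economic Studies 89, 2663--2686.
\item Mossel, E., O'Donnell, R., Oleszkiewicz, K., 2010. Noise stability of functions with low influences: invariance and optimality. Annals of Mathematics 171, 295--341.
\item Patterson, H.D., Thompson, R., 1971. Recovery of inter-block information when block sizes are unequal. Biometrika 58, 545--554.
\item Polasek, W., Llano, C., Sellner, R., 2010. Bayesian methods for completing data in spatial models. Review of Economic Analysis 2, 194--214.
\item Sz.-Nagy, B., 1953. Sur les contractions de l'espace de Hilbert. Acta Scientiarum Mathematicarum 15, 87--92.
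\item Tobar, A., Mir, A., Alberich, R., Garcia-Mosquera, I., Mir\'o, M., Cruz, N.A., 2025. Spatial disaggregation of time series. arXiv:2509.04065.
\item van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.
\item Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
\item Wang, W.W., Jadbabaie, A., 2025. Weak identification in peer effects estimation. arXiv:2508.04897.
\item Whittle, P., 1960. Bounds for the moments of linear and quadratic forms in independent variables. Theory of Probability and Its Applications 5, 302--305.
\item Zellner, A., 1986. On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In: Bayesian Inference and Decision Techniques. North-Holland, 233--243.
\end{list}
\end{document}
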